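\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}[2]{\llbracket #1,#2\rrbracket}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Sder}{Sder}
\DeclareMathOperator{\norm}{norm}
\DeclareMathOperator{\Span}{Span}

\title{\textbf{Short Proofs of the Normalizer Theorem and the Super ad-Rank Criterion on Lie Supergroups}}
\author{Claude}
\date{Autonomous unpublished manuscript}

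\begin{document}
\maketitle

\begin{abstract}
Linear control systems with commuting and anticommuting variables have Lie supergroups as their state spaces. This article gives short proofs of the two principal theorems of Sahoo, Pati and Khuntia on such systems, for finite-dimensional $H^\infty$ Lie supergroups. The first embeds the normalizer of the left-invariant vector fields $\g$ of a connected supergroup in $\g\rtimes\Sder(\g)$, with equality in the simply connected case. It is derived from one identity in a right-invariant frame, for even and odd superderivations at once. The second says that a linear system satisfying the super ad-rank condition is locally controllable at the identity. It is derived from the fact that a matrix of full rank keeps its rank under a small perturbation. In dimension $(m\vert n)$, the proof uses only $m+n$ constant control values and arbitrarily little time, and it does not assume transitivity.
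\end{abstract}

\noindent\textbf{Keywords:} Lie supergroup, Normalizer, Superderivation, Linear control system, Local controllability

\medskip
\noindent\textbf{MSC (2020):} 58A50, 17B66, 93B05, 93C57

\tableofcontents

\section{Introduction}

A system with bosonic and fermionic degrees of freedom evolves on a supermanifold, and its inputs may be of either parity. When the state space is a Lie supergroup $\G$, the analogue of $\dot x=Ax+Bu$ has left-invariant control vectors and a drift that normalizes them. One then wants to know which drifts exist, and when the inputs can move the state in every direction.

For ordinary Lie groups, Ayala and Tirao \cite{AT} described the normalizer and showed that the ad-rank condition implies local controllability; see also Jouan \cite{Jouan}. Sahoo, Pati and Khuntia \cite{SPK} carried these results over to Lie supergroups with even and odd controls. Their normalizer theorem \cite[Theorem 3.3]{SPK} and their controllability criterion \cite[Theorem 4.17]{SPK} are proved below as Theorems \ref{thm:norm} and \ref{thm:control}. The two proofs are independent of each other and use no result of \cite{SPK}.

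The argument for the normalizer in \cite{SPK} compares flows to find the centralizer. It then exponentiates a derivation and lifts the resulting automorphisms to the group. A more direct method for ordinary Lie groups goes back to van Est: a Lie algebra cocycle defines a closed one-form, whose primitive is a group cocycle; see Neeb \cite[Section III]{Neeb}. The work closest to ours is that of Jubin, Kotov, Poncin and Salnikov \cite[Theorem 2.5]{JKPS}. They integrate a derivation in this way, using the right trivialization, the Maurer--Cartan form and the derivative of the adjoint representation. For graded groups they turn to Hopf algebras and Harish-Chandra pairs. We borrow the idea of integrating a closed form. The simplification is that, in a right-invariant frame, bracketing with a left-invariant field just differentiates the coefficients. Injectivity then says that a function with zero derivatives is constant, and closedness of the form is the Jacobi identity. No flow, automorphism, adjoint representation of the group or group cocycle is needed, and parity requires no separate treatment.

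The controllability criterion is a super version of the classical linear test \cite{LM,Sontag}; see \cite[Section 1.5]{Marbach} for a recent account. The usual proof, followed in \cite{SPK}, writes the derivative of the endpoint map as an integral of exponentials. It shows that this operator is onto by choosing an annihilating covector and expanding in a series. We omit these steps. Holding the control constant for a short time gives a difference quotient of the flow that is close to the vector field, so its Kalman matrix still has full rank. The preservation of controllability under sampling is due to Kalman, Ho and Narendra \cite{KHN}, and the difference quotient is the delta operator of Middleton and Goodwin \cite{MG}. We apply it directly to the nonlinear flow, so that no differential equation has to be solved.

Section \ref{sec:prelim} fixes the conventions and lists the standard facts that are used. Section \ref{sec:norm} treats the normalizer. Section \ref{sec:control} proves the criterion and shows by examples what it does not imply. Section \ref{sec:concl} concludes.

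\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{SPK}, for which \cite{Rogers} is the reference. Let $\R_S$ be the real Grassmann algebra and $\R_S^{m\vert n}$ the associated superspace. Its open sets, in the DeWitt topology, are the full preimages of open subsets of $\R^m$ under the body map. In coordinates $z=(x;\theta)$, an $H^\infty$ function is a finite sum $\sum_I f_I(x)\theta^I$ with smooth real coefficients, evaluated at Grassmann arguments by Taylor expansion. Thus $H^\infty$ supermanifolds and maps correspond to those of the sheaf-theoretic approach. Vector fields are superderivations of the $H^\infty$ functions, and $\partial_a=\partial/\partial z^a$ acts from the left.

At a point with real coordinates, an $H^\infty$ function has a real value. The Jacobian of an $H^\infty$ map at such a point is therefore an ordinary real matrix, block diagonal with respect to parity, and the chain rule is ordinary matrix multiplication.

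Throughout, $\G$ is an $H^\infty$ Lie supergroup of dimension $(m\vert n)$, with identity $e$ and body $G$, and $N=m+n$. Connectedness and simple connectedness refer to $G$. We write $Vec(\G)$ for the vector fields and $\g$ for the real Lie superalgebra of left-invariant ones. Formulas containing parities are stated for homogeneous elements. The following foundational facts will be used.

\begin{enumerate}
\item[(F1)] Evaluation at $e$ identifies both the left-invariant and the right-invariant vector fields with $T_e\G$. A homogeneous basis of either space is a frame, that is, a basis of the vector fields over the functions on every open set. Left-invariant fields supercommute with right-invariant fields, by associativity of the product. See \cite{Kostant,CCF}.
\item[(F2)] An even $H^\infty$ vector field has a unique local flow, which is $H^\infty$ jointly in the time and the initial point \cite[Theorem 2.3]{GW}.
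\item[(F3)] If an $H^\infty$ map has surjective Jacobian at a real point, then it has an $H^\infty$ right inverse on a neighbourhood of the image of that point. This is the submersion form of the inverse function theorem \cite{Leites,CCF}.
\end{enumerate}

Finally, $\Sder(\g)$ denotes the Lie superalgebra of all superderivations of $\g$, even and odd. The semidirect sum $\g\rtimes\Sder(\g)$ is the Lie superalgebra on $\g\oplus\Sder(\g)$ whose bracket extends those of the two summands by $\br DY=DY$. This is the space of pairs written $\g\otimes\Sder(\g)$ in \cite{SPK}.

\section{Characterization of the Normalizer}\label{sec:norm}

The normalizer of $\g$ is
\[
\norm(\g)=\{X\in Vec(\G)\mid \br XY\in\g \text{ for all } Y\in\g\}.
\]
For $X\in\norm(\g)$, let $X'\in\g$ be the field with $X'_e=-X_e$, and put
\[
\Phi:\norm(\g)\longrightarrow\g\rtimes\Sder(\g),\qquad \Phi(X)=\bigl(X',\ \ad(X)|_\g\bigr).
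\]
This is the map of \cite[Theorem 3.3]{SPK}. There a right-invariant field is first subtracted from $X$, which by (F1) does not change $\ad(X)|_\g$.

The only analytic ingredient is the Poincar\'e lemma for one-forms. We include its usual proof in order to display the signs.

\begin{lemma}\label{lem:primitive}
Suppose that $H^1(G;\R)=0$. Let $\alpha:\g\to H^\infty(\G)$ be a linear map such that
\begin{equation}\label{eq:closed}
\alpha(\br UV)=U\alpha(V)-(-1)^{|U||V|}V\alpha(U)
\end{equation}
for all $U,V\in\g$. Then there is $f\in H^\infty(\G)$ with $Yf=\alpha(Y)$ for all $Y\in\g$.
\end{lemma}

\begin{proof}
Use a left-invariant frame to extend $\alpha$ to all local vector fields by $\alpha(hY)=h\alpha(Y)$. The difference $\delta(U,V)$ of the two sides of \eqref{eq:closed} is super skew-symmetric. It also satisfies $\delta(hU,V)=h\delta(U,V)$, because the two terms containing $Vh$ cancel. Hence \eqref{eq:closed} holds for all local vector fields.

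In a chart whose body is a ball centred at $0$, the functions $\alpha_a=\alpha(\partial_a)$ therefore satisfy $\partial_a\alpha_b=(-1)^{|z^a||z^b|}\partial_b\alpha_a$. For $f(z)=\int_0^1\sum_a z^a\alpha_a(tz)\,dt$ this gives
\[
\partial_bf=\int_0^1\Bigl(\alpha_b(tz)+t\sum_a z^a(\partial_a\alpha_b)(tz)\Bigr)dt
=\int_0^1\frac{d}{dt}\bigl(t\,\alpha_b(tz)\bigr)\,dt=\alpha_b .
\]
So the problem has local solutions. On overlaps they differ by locally constant real functions. Since $H^1(G;\R)=0$, they agree after suitable constants are added.
\end{proof}

\begin{theorem}\label{thm:norm}
Let $\G$ be a connected Lie supergroup.
\begin{enumerate}
\item The map $\Phi$ is an injective homomorphism of Lie superalgebras.
\item If $\G$ is simply connected, or more generally if $H^1(G;\R)=0$, then $\Phi$ is an isomorphism.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a homogeneous basis $Z_1,\dots,Z_N$ of the right-invariant fields. By (F1), every vector field is uniquely of the form $X=\sum_a f^aZ_a$, and
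\begin{equation}\label{eq:key}
\Bigl\llbracket Y,\ \sum_a f^aZ_a\Bigr\rrbracket=\sum_a (Yf^a)\,Z_a\qquad\text{for all } Y\in\g.
\end{equation}

\begin{enumerate}
\item If $\Phi(X)=0$, then \eqref{eq:key} shows that the $f^a$ are constant. They are zero because $X_e=0$. Thus $\Phi$ is injective.

The second component of $\Phi$ respects brackets by the Jacobi identity. For the first, take $X_1,X_2\in\norm(\g)$. The fields $X_1+X_1'$ and $X_2+X_2'$ vanish at $e$, so their bracket does too. Expanding it gives
\[
\br{X_1}{X_2}'=\br{X_1'}{X_2'}+\br{X_1}{X_2'}+\br{X_1'}{X_2},
\]
since both sides lie in $\g$ and agree at $e$. The right side is the first component of $\br{\Phi(X_1)}{\Phi(X_2)}$.

\item Let $D\in\Sder(\g)$. For $Y\in\g$, the bracket $\br YD$ in the semidirect sum belongs to $\g$, so it has an expansion
\[
\br YD=\sum_a\alpha^a(Y)\,Z_a .
\]
By \eqref{eq:key}, the coefficient of $Z_a$ in the Jacobi identity
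\[
\br{\br UV}{D}=\br{U}{\br VD}-(-1)^{|U||V|}\br{V}{\br UD}
\]
is equation \eqref{eq:closed} for $\alpha^a$. Lemma \ref{lem:primitive} gives functions $f^a$ with $Yf^a=\alpha^a(Y)$. By \eqref{eq:key} again, $X=\sum_af^aZ_a$ satisfies $\br YX=\br YD$ for all $Y\in\g$. That is, $X\in\norm(\g)$ and $\ad(X)|_\g=D$. Adding constants to the $f^a$ gives $X_e$ any prescribed value, so $\Phi$ is onto.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
For connected $\G$, identity \eqref{eq:key} also shows that the centralizer of $\g$ consists exactly of the right-invariant fields. Hence each element of the normalizer is uniquely the sum of a right-invariant field and an element of the normalizer that vanishes at $e$. These are Lemma 3.1 and Theorem 3.2 of \cite{SPK}. Some topological hypothesis is needed for surjectivity: on the circle the normalizer is $\g$ itself, whereas $\Sder(\g)\neq0$.
\end{remark}

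\section{Application to Control Systems}\label{sec:control}

\subsection{Linear Control Systems}

\begin{definition}
A \emph{linear control system} $\Sigma$ on $\G$ is an equation
\begin{equation}\label{eq:system}
\dot x=X(x)+\sum_{i=1}^k u_iY^i(x)+\sum_{j=1}^l\nu_j\Xi^j(x),
\end{equation}
where the drift $X\in\norm(\g)$ is even with $X_e=0$, the $Y^i\in\g$ are even, and the $\Xi^j\in\g$ are odd. The control $v=(u;\nu)$ is piecewise constant with values in $\R_S^{k\vert l}$.
\end{definition}

In \cite[Theorem 4.17]{SPK} the drift is an \emph{infinitesimal automorphism}, meaning that its flow $\phi_t$ is a one-parameter group of automorphisms of $\G$. Such a flow fixes $e$ and preserves $\g$, so these drifts are covered by the definition.

Let $S_\Sigma(x)$ be the set of points reachable from $x$. The system is \emph{locally controllable} if $S_\Sigma(e)$ is a neighbourhood of $e$. In the DeWitt topology this requires reaching every point whose body is near that of $e$, whatever its other Grassmann components are. The system is \emph{transitive} if any two points can be joined when trajectories may also be followed backwards. All controls constructed below have real switching times. Allowing even Grassmann times, as in \cite{SPK}, can only enlarge the reachable sets.

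\begin{definition}
The system satisfies the \emph{super ad-rank condition} if
\begin{equation}\label{eq:rank}
\Span\bigl\{\ad^r(X)Y^i,\ \ad^r(X)\Xi^j \bigm| r\ge0,\ 1\le i\le k,\ 1\le j\le l\bigr\}=\g .
\end{equation}
\end{definition}

Both forms of the condition in \cite{SPK} restrict the exponent $r$ to a finite range, so each of them implies \eqref{eq:rank}.

\subsection{Controllability}

\begin{theorem}\label{thm:control}
A linear control system that satisfies the super ad-rank condition is locally controllable. More precisely, let $T>0$ and let $\Omega$ be a neighbourhood of $0$ in $\R_S^{k\vert l}$. Then $e$ has a neighbourhood $W$ such that every point of $W$ can be steered to every point of $W$ in time at most $T$. The control can be taken with values in $\Omega$ and constant on each of $N=m+n$ intervals of equal length.
\end{theorem}

\begin{proof}
In a chart centred at $e$, write \eqref{eq:system} as $\dot z=f(z,v)$, so that $f(0,0)=0$. Let $[\,A\ \ B\,]$ be the Jacobian of $f$ at $(0,0)$. The columns of $B$ are the vectors $Y^i_e$ and $\Xi^j_e$. Since $X$ is even and $X_e=0$, every vector field $Y$ satisfies $\br XY_e=-AY_e$. By \eqref{eq:rank} and the Cayley--Hamilton theorem, the real matrix
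\[
K(A,B)=[\,B\ \ AB\ \ \cdots\ \ A^{N-1}B\,]
\]
has rank $N$.

Let $F_\tau(z,v)$ be the state reached from $z$ after time $\tau$ under the constant control $v$. Apply (F2) to the even field $\dot z=f(z,v)$, $\dot v=0$. It shows that $F$ is $H^\infty$ near $(\tau,z,v)=(0,0,0)$ and that $F_\tau(0,0)=0$. For small $\tau>0$, write the Jacobian of $F_\tau$ at $(0,0)$ as
\[
[\,I+\tau A_\tau\quad \tau B_\tau\,].
\]
Since $F_0(z,v)=z$ and $\partial_\tau F_\tau|_{\tau=0}=f$, we have $A_\tau\to A$ and $B_\tau\to B$ as $\tau\to0$. Full rank is an open condition, so we may fix $0<\tau\le T/N$ such that $K(A_\tau,B_\tau)$ has rank $N$.

Now apply controls $v_1,\dots,v_N\in\Omega$ in succession, each for time $\tau$. The endpoint
\[
E(z,v_1,\dots,v_N)=F_\tau\bigl(\cdots F_\tau(F_\tau(z,v_1),v_2)\cdots,v_N\bigr)
\]
is an $H^\infty$ map near the origin. By the chain rule, its Jacobian there with respect to the controls is
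\[
\tau\,[\,(I+\tau A_\tau)^{N-1}B_\tau\ \ \cdots\ \ (I+\tau A_\tau)B_\tau\ \ B_\tau\,].
\]
This matrix has the same column space as $K(A_\tau,B_\tau)$, because the polynomials $(1+\tau\lambda)^r$ with $0\le r<N$ form a basis of the polynomials in $\lambda$ of degree less than $N$. Hence the map
\[
(z,v_1,\dots,v_N)\longmapsto\bigl(z,\ E(z,v_1,\dots,v_N)\bigr)
\]
has surjective Jacobian at the origin. By (F3), its image contains $W\times W$ for some neighbourhood $W$ of $e$.
\end{proof}

The transitivity assumed in \cite[Theorem 4.17]{SPK} was not used. In fact it follows from the other hypotheses there, by the standard product formula for trajectories (compare \cite[proof of Proposition 3]{Jouan}).

\begin{corollary}\label{cor:transitive}
Let $\G$ be connected, let $X$ be an infinitesimal automorphism with flow $\phi_t$, and assume \eqref{eq:rank}. For every $T>0$ there is a neighbourhood $W$ of $e$ such that, for all $x\in\G$, every point of $\phi_T(x)W$ is reachable from $x$ in time $T$. Moreover, $\Sigma$ is transitive.
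\end{corollary}

\begin{proof}
Take $W$ from Theorem \ref{thm:control}. Its points are reachable from $e$ in time exactly $T$, since one may first wait at $e$ with zero control. Differentiating $\phi_t(pq)=\phi_t(p)\phi_t(q)$ gives $X(pq)=dR_qX(p)+dL_pX(q)$. As the control vectors are left-invariant, a trajectory $y(t)$ from $e$ therefore yields the trajectory $\phi_t(x)y(t)$ from $x$, with the same control. This proves the first assertion. Applied to $\phi_{-T}(x)$, it shows that the orbit of $x$ contains $xW$. So all orbits are open, and by connectedness there is only one.
\end{proof}

\subsection{Examples}

The last lines of the proof of \cite[Theorem 4.17]{SPK} go beyond its statement and assert that $S_\Sigma(e)=\G$. The first example shows that this does not follow from the hypotheses. Its body is a system on the affine group of the line, where such obstructions are known \cite{DJ}.

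\begin{example}
Give $\G=\R_S^{2\vert1}$ the product
\[
(s,b;\theta)(s',b';\theta')=(s+s',\ b+e^sb';\ \theta+\theta'),
\]
and take $X=-b\,\partial_b$, $Y=\partial_s+e^s\partial_b$ and $\Xi=\partial_\theta$. The flow $\phi_t(s,b;\theta)=(s,e^{-t}b;\theta)$ consists of automorphisms, and $\br XY=e^s\partial_b$. So \eqref{eq:rank} holds, and the system
\[
\dot s=u,\qquad \dot b=-b+ue^s,\qquad \dot\theta=\nu
\]
is locally controllable and transitive. However, $w=b-e^s$ satisfies $\dot w=-w-e^s$, so the body of $e^tw$ strictly decreases along every trajectory. Since $w=-1$ at the identity, the body of $w$ is negative on $S_\Sigma(e)$. Hence $S_\Sigma(e)\ne\G$.
\end{example}

The second example shows that the control vectors in \eqref{eq:rank} cannot be replaced by the subsuperalgebra that they generate.

\begin{example}
Give $\G=\R_S^{1\vert1}$ the product $(x;\theta)(x';\theta')=(x+x'+\theta\theta';\ \theta+\theta')$. The left-invariant field $\Xi=\partial_\theta-\theta\partial_x$ generates $\g$, because $\br\Xi\Xi=-2\partial_x$. With zero drift and the single control vector $\Xi$, the system is $\dot x=-\nu\theta$, $\dot\theta=\nu$. The product $\nu\theta$ has zero body, so the body of $x$ never moves and the system is not locally controllable.
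\end{example}

\section{Conclusion}\label{sec:concl}

In a right-invariant frame, the equation $\ad(X)|_\g=D$ asks for primitives of closed one-forms. On a connected Lie supergroup these are unique up to constants, and they exist when the body has vanishing first real cohomology. This is the normalizer theorem. The super ad-rank condition says that a real matrix has full rank, and that rank persists when the vector field is replaced by a difference quotient of its flow. The inverse function theorem then gives local controllability at the identity with $m+n$ constant control values. In both arguments the even and odd directions are handled by the same formula.

\end{document}
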